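# A Short Proof of Soundness and Completeness in Causal Discovery for Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of stochastic differential equations (SDEs) comes with a causal graph that records which coordinates each equation reads. Manten et al. (2025a) showed that if this graph is acyclic apart from loops, then under faithfulness it can be recovered from conditional independence (CI) queries between past and future path segments. Their proof builds a structural causal model on a doubled graph, invokes the global Markov property, and verifies two d-separation statements. We prove the same theorem without any of these steps. The future increments of a coordinate are a function of its parents and its own future noise, and that noise is independent of both the parents and the entire past. Integrating out the noise gives every independence the algorithm needs, for edges and loops at once. The proof uses only elementary properties of the Itô integral, and it does not need the initial values to be independent.

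## 1 Introduction

Constraint-based causal discovery reads the structure of a system from the conditional independencies in its observational distribution (Spirtes et al., 2000). For static data this generally identifies only an equivalence class of graphs. Observing a system over time helps, because causes precede their effects.

In continuous time, however, effects propagate within every interval, however short. Manten et al. (2025a) handle this by also conditioning on the future of other coordinates. Their main result, Theorem 3.2 of that paper, says that an algorithm based on such queries returns the whole graph, including loops. We give a simpler proof of this theorem.

**Data generating process.** Fix $s,h>0$, and put $T=s+h$ and $V=\{1,\dots,d\}$. Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, with $W^k_t\in\mathbb R^{m_k}$. Let $X=(X^1,\dots,X^d)$, with $X^k_t\in\mathbb R^{n_k}$, be a continuous adapted solution on $[0,T]$ of the *SDE model*

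$$
\mathrm dX^k_t=\mu^k(X_{[0,t]})\,\mathrm dt+\sigma^k(X_{[0,t]})\,\mathrm dW^k_t,\qquad k\in V. \tag{1}
$$

The coefficients are Borel functions of the time $t$ and a continuous path $x$, and depend on $x$ only through its restriction $x_{[0,t]}$. Write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|x\|_t=\sup_{u\le t}|x_u|$. We assume that for each $R$ there is a constant $L_R$ such that, whenever $t\le T$ and $\|x\|_t,\|y\|_t\le R$,

$$
\begin{aligned}
|\mu(x_{[0,t]})|+|\sigma(x_{[0,t]})|&\le L_R,\\
|\mu(x_{[0,t]})-\mu(y_{[0,t]})|+|\sigma(x_{[0,t]})-\sigma(y_{[0,t]})|&\le L_R\|x-y\|_t .
\end{aligned}\tag{2}
$$

This covers both the global and the local Lipschitz conditions of Rogers & Williams (2000, §§V.11–12), the book from which Manten et al. take their standing assumptions. The diffusion may be degenerate, and $X_0$ may have any law.

**Induced causal graph.** The *dependence graph* $\mathcal G=(V,E)$ has an edge $i\to j$ if $\mu^j$ or $\sigma^j$ varies with the path $x^i$. An edge $j\to j$ is a *loop*. We write

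$$
\mathrm{pa}_j=\{i:(i\to j)\in E\},\qquad P_j=\mathrm{pa}_j\setminus\{j\},\qquad \mathrm{pa}_A=\bigcup_{j\in A}\mathrm{pa}_j .
$$

Thus the equations indexed by $A\subseteq V$ read only the coordinates $X^{\mathrm{pa}_A}$.

**Limitations and requirements.** As in the original theorem, we assume a fully observed system, a CI oracle, faithfulness, and no directed cycles other than loops. We do not revisit the separate results of Manten et al. (2025a) on latent variables and on the signature kernel test.

**Contributions.** (a) We derive the correctness of the algorithm from a single conditional expectation, with no use of graphical separation. (b) We prove, rather than quote, the one measurability fact about SDEs that this requires. (c) As a by-product, the independence of the initial values can be dropped from the hypotheses.

## 2 Background and Related Work

**Causal discovery on path space.** Manten et al. (2025a, Appendices A.6–A.7) work in a *lifted graph*, which has a past node $k_0$ and a future node $k_1$ for each coordinate. They represent the $2d$ path segments as a structural causal model on this graph. The theorem of Verma & Pearl (1990) then shows that d-separation implies conditional independence. Finally, they classify the paths in the lifted graph to verify one separation for missing edges and another for missing loops.

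Later work extends this route to cycles and latent variables. Manten et al. (2025b) prove a global Markov property for E-separation, and Kempf et al. (2026) prove one for W-separation. Both apply the $\sigma$-separation theorem of Forré & Mooij (2018). Boeken & Mooij (2024; 2026) develop structural causal models for general SDEs and their time-split versions, using the measurable solution maps of Przybyłowicz et al. (2024). These results describe far more independencies than we do. In particular, for independent initial values, Proposition 3.2 below follows from the known global Markov properties. Our contribution is to reach the discovery theorem without them.

**Local Markov arguments.** Integrating out a variable's own noise is the classical argument for the local Markov property of a recursive structural model (see Pearl, 2009, Theorem 1.4.1). Manten et al. (2025a, Appendix A.9) start from this idea for their symmetric criterion with constant diagonal diffusion, but complete the argument by d-separation in an augmented graph. The choice of the parents as conditioning set is also theirs. So is the observation that the algorithm eventually tries this set, which goes back to the analysis of the PC algorithm (Spirtes et al., 2000). Our measurability lemma uses the usual Picard iteration.

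**Itô integrals.** We use two standard facts (Karatzas & Shreve, 1991, §§1.3 and 3.2). Let $B$ be an $(\mathcal F_t)$-Brownian motion and $H$ a progressively measurable process, each of whose paths is bounded on $[s,t]$.

* **(I1)** Let $t_l=s+l(t-s)/M$, and let $\bar H_l$ be the average of $H$ over $[t_{l-1},t_l]$. As $M\to\infty$, the sums $\sum_{l=1}^{M-1}\bar H_l(B_{t_{l+1}}-B_{t_l})$ converge in probability to $\int_s^tH\,\mathrm dB$. (The corresponding step processes converge pathwise to $H$ in $L^2([s,t])$.)
* **(I2)** By Doob's inequality and the Itô isometry, $\mathbb E\sup_{s\le v\le t}|\int_s^vH\,\mathrm dB|^2\le4\,\mathbb E\int_s^t|H_u|^2\,\mathrm du$.

## 3 Methodology

Section 3.1 states the two steps of the argument, the algorithm, and the theorem. Section 3.2 compares our proof with the original one.

### 3.1 Causal Discovery in the Acyclic SDE Model

For a process $U$, let $\Delta U=(U_t-U_{t\wedge s})_{t\in[0,T]}$ be the path of its increments after time $s$. The oracle answers two kinds of queries:

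* $X^i\perp\!\!\!\perp^+_{s,h}X^j\mid X^K$, which means $X^i_{[0,s]}\perp\!\!\!\perp\Delta X^j\mid X^j_{[0,s]},X^K_{[0,T]}$;
* $X^j\perp\!\!\!\perp^{\circlearrowleft}_{s,h}\mid X^K$, which means $X^j_{[0,s]}\perp\!\!\!\perp\Delta X^j\mid X^K_{[0,T]}$.

Segments that start at time $0$ include their initial value. This is the convention in the original proof (Manten et al., 2025a, Appendix A.6) and in Kempf et al. (2026). The main text of the original paper also centers these segments. For deterministic $X_0$ this makes no difference, while for random $X_0$ it would make the theorem false (Example A.2).

We call $\xi$ *determined by* $\eta$ if $\xi=F(\eta)$ almost surely for some Borel map $F$. The first step says that the solution of a block of equations is determined by the inputs to that block.

**Lemma 3.1.** *For every $A\subseteq V$, the path $\Delta X^A$ is determined by*

$$
D_A=\bigl(X^{\mathrm{pa}_A}_{[0,s]},\;X^{\mathrm{pa}_A\setminus A}_{[0,T]},\;\Delta W^A\bigr).
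$$

The proof (Appendix A.1) observes that each Picard iterate has this property. Applying the lemma once to a node and once to its ancestors gives the second step (Appendix A.2).

**Proposition 3.2 (Local Markov property).** *Let $\mathcal G$ be acyclic except for loops, and let $j\in V$. Then*

$$
X_{[0,s]}\perp\!\!\!\perp\Delta X^j\mid Z
$$

*holds for $Z=(X^j_{[0,s]},X^{P_j}_{[0,T]})$. If $j$ has no loop, it also holds for $Z=X^{P_j}_{[0,T]}$.*

**Discovering the full graph.** Algorithm 1 is that of Manten et al. (2025a). They store an edge $i\to j$ with $i\ne j$ as three lifted edges that are always deleted together. We store it once, which changes neither the queries nor the output.

> **Algorithm 1** (Manten et al., 2025a). Start with $\hat E=V\times V$.
>
> *Phase 1.* For $c=0,\dots,d-2$, go through all $i\neq j$ and all $K\subseteq V\setminus\{i,j\}$ such that $|K|=c$ and $(k\to j)\in\hat E$ for every $k\in K$. If $X^i\perp\!\!\!\perp^+_{s,h}X^j\mid X^K$, delete $i\to j$ from $\hat E$.
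>
> *Phase 2.* For each $j$, let $K=\{k\ne j:(k\to j)\in\hat E\}$. If $X^j\perp\!\!\!\perp^{\circlearrowleft}_{s,h}\mid X^K$, delete $j\to j$ from $\hat E$.
>
> Return $(V,\hat E)$.

From faithfulness we need only that true edges show up as dependencies:

* **(F1)** If $(i\to j)\in E$ and $i\ne j$, then $X^i\perp\!\!\!\perp^+_{s,h}X^j\mid X^K$ fails for every $K\subseteq V\setminus\{i,j\}$.
* **(F2)** If $(j\to j)\in E$, then $X^j\perp\!\!\!\perp^{\circlearrowleft}_{s,h}\mid X^{P_j}$ fails.

These are instances of parent faithfulness (Mogensen, 2024). They follow from faithfulness of the queries to the lifted graph, because an edge $i\to j$ makes $i_0$ and $j_1$ adjacent there, and adjacent nodes are never separated. The formal definition in Manten et al. (2025a, Appendix A.8) mentions only the first kind of query, but the theorem needs it for the second kind as well (Example A.1). The following statement covers both readings.

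**Theorem 3.3** (Manten et al., 2025a, Theorem 3.2)**.** *Let the dependence graph $\mathcal G$ of the SDE model be acyclic except for loops. Under (F1) and (F2), Algorithm 1 returns $\mathcal G$. Under (F1) alone, it returns $\mathcal G$ with exactly those loops removed at which (F2) fails.*

In the proof (Appendix A.3), faithfulness protects the true edges and Proposition 3.2 removes all others.

### 3.2 Comparison with the Original Proof

The original argument passes from the structural equations to the global Markov property, and then uses path blocking to get back to a statement about one node and its parents. That statement can be read directly from the equations.

| Step | Manten et al. (2025a) | This paper |
|---|---|---|
| Dynamics before $s$ | one solution map per node | not used |
| Dynamics after $s$ | solution maps, with measurability quoted | Lemma 3.1, proved |
| Source of independence | global Markov theorem on the lifted graph | Fubini's theorem |
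| Graph theory | path and collider analysis, for edges and for loops | $j$ is not a parent of its other ancestors |

Both proofs need a measurability statement like Lemma 3.1. Beyond it, our entire proof consists of Appendices A.2 and A.3. Since it treats the past as a single random variable with an arbitrary law, it also applies to models in which the global Markov property for the lifted graph is false (Example A.3).

## 4 Conclusion and Future Work

Recovering an acyclic dependence graph from past–future CI queries rests on one fact: the future noise of a coordinate is independent of the past and of the other coordinates that drive it. Acyclicity enters only at this point. The Lipschitz condition enters only in Lemma 3.1, so extending the theorem to rougher coefficients or to independent Lévy noises comes down to extending that lemma.

## A Proofs and Theoretical Digressions

### A.1 Proof of Lemma 3.1

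Being determined by $D_A$ is the same as being measurable for the completion of $\sigma(D_A)$. The property is therefore preserved by limits in probability, and a continuous path has it as soon as each of its values does.

*The fixed-point equation.* Put $Y=\Delta X^A$. For a continuous adapted process $U=(U^k)_{k\in A}$ vanishing on $[0,s]$, let $X[U]$ be the process $X$ with $X^A_t$ replaced by $X^A_{t\wedge s}+U_t$. Set $\Phi(U)=0$ on $[0,s]$ and

$$
\Phi(U)_t=\int_s^t\mu^A(X[U]_{[0,u]})\,\mathrm du+\int_s^t\sigma^A(X[U]_{[0,u]})\,\mathrm dW^A_u,\qquad s\le t\le T,
$$

where $\sigma^A$ is block diagonal. The integrands have bounded paths by (2). Since $X[Y]=X$, equation (1) gives $\Phi(Y)=Y$.

The integrands read only $X[U]^{\mathrm{pa}_A}$, which is a function of $(D_A,U)$. So if $U$ is determined by $D_A$, then so are the drift integral and the sums in (I1), and hence so is $\Phi(U)$.

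*Iteration.* Fix $R\in\mathbb N$. Let $\tau$ be the first time that $|X_t|\ge R$, or $\infty$ if there is none. Let $\pi$ be the nearest-point projection onto the closed ball of radius $2R$ about $0$, which is $1$-Lipschitz. The processes

$$
U^{(0)}=0,\qquad U^{(r+1)}_t=\pi\bigl(\Phi(U^{(r)})_t\bigr)
$$

are all determined by $D_A$. On $\{t<\tau\}$ we have $\|Y\|_t\le2R$ and $\|X[U^{(r)}]\|_t\le4R$. In particular, on this event $\pi$ fixes $Y$ up to time $t$, so

$$
\|U^{(r+1)}-Y\|_t\le\|\Phi(U^{(r)})-\Phi(Y)\|_t .
$$

On the same event, multiplying the integrands on the right by $\mathbf 1_{\{u<\tau\}}$ changes nothing. Apply Cauchy–Schwarz to the resulting drift term and (I2) to the Itô term, and then use (2). For $e_r(t)=\mathbb E[\mathbf 1_{\{t<\tau\}}\|U^{(r)}-Y\|_t^2]$ and $C=(2h+8)L_{4R}^2$, this gives

$$
e_0(t)\le4R^2,\qquad e_{r+1}(t)\le C\int_s^te_r(u)\,\mathrm du,\qquad s\le t\le T.
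$$

Hence $e_r(T)\le4R^2(Ch)^r/r!$, which is summable in $r$. So $U^{(r)}\to Y$ uniformly, almost surely on $\{\|X\|_T<R\}$. These events exhaust the sample space as $R\to\infty$. Therefore, coordinatewise and almost surely, $Y_t=\lim_{R}\limsup_rU^{(r)}_t$, and $Y$ is determined by $D_A$. $\square$

### A.2 Proof of Proposition 3.2

Put $N=\Delta W^j$. For either choice of $Z$, the tuple $D_{\{j\}}$ is a function of $(Z,N)$. By Lemma 3.1, $\Delta X^j=F(Z,N)$ almost surely for a Borel map $F$.

Let $A$ be the set of nodes $k\neq j$ with a directed path to $j$. It contains $P_j$. A parent of a node in $A$ also has a directed path to $j$, and by acyclicity it is not $j$. Thus $\mathrm{pa}_A\subseteq A$. By Lemma 3.1, $\Delta X^A$ is determined by $(X_{[0,s]},\Delta W^A)$, and hence so is the pair $(X_{[0,s]},Z)$.

Now $\mathcal F_s,\Delta W^1,\dots,\Delta W^d$ are jointly independent and $j\notin A$. So $N$ is independent of $(X_{[0,s]},Z)$. For every bounded Borel function $\varphi$, Fubini's theorem gives

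$$
\mathbb E\bigl[\varphi(\Delta X^j)\bigm|X_{[0,s]},Z\bigr]=\int\varphi\bigl(F(Z,w)\bigr)\,\mathbb P(N\in\mathrm dw).
$$

The right side is a function of $Z$ alone, which is the asserted conditional independence. $\square$

### A.3 Proof of Theorem 3.3

By (F1), Phase 1 never deletes an edge of $E$. Suppose $i\ne j$ and $(i\to j)\notin E$. Then $P_j\subseteq V\setminus\{i,j\}$, and the edges from $P_j$ to $j$ stay in $\hat E$ throughout. So the algorithm tries $K=P_j$ in round $c=|P_j|\le d-2$. Since $X^i_{[0,s]}$ is part of $X_{[0,s]}$, Proposition 3.2 shows that this query reports independence, and $i\to j$ is deleted. After Phase 1, the sets $\hat E$ and $E$ therefore agree except for loops.

Phase 2 thus tests each node $j$ with $K=P_j$. If $j$ has no loop in $\mathcal G$, then $j\to j$ is deleted by the second case of Proposition 3.2. If $j$ has a loop, it survives exactly when (F2) holds at $j$. $\square$

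### A.4 Faithfulness and Initial Values

Nothing in this subsection is used in the proof. The first two examples show that the conventions of Section 3.1 are needed for the theorem to be true.

**Example A.1 (Faithfulness must cover loops).** Let $d=n_1=1$, $m_1=2$, $X_0=0$ and $\mu=0$. The diffusion $\sigma(x_{[0,t]})=(\cos x_t,\sin x_t)$ gives a loop, while $\sigma=(1,0)$ does not. By Lévy's characterization, $X$ is a Brownian motion in both cases, so no oracle distinguishes them. A faithfulness condition on disjoint sets of coordinates is vacuous here.

**Example A.2 (Past segments must retain random initial values).** Let $\xi$ be standard normal and independent of $W$, and let

$$
X^1_t=\xi+W^1_t,\qquad X^2_t=\int_0^tX^1_u\,\mathrm du+W^2_t .
$$

The only edge is $1\to2$. An oracle that centers all segments sees $W^1$ in place of $X^1$. Given $W^1$, the covariance of $X^2_s$ and $X^2_T-X^2_s$ is $sh\neq0$. So even if Phase 1 is correct, Phase 2 keeps a false loop at node $2$.

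Yet the model is faithful for this oracle. In the lifted graph, $2_0$ is separated from $1_1$ given $1_0$, so only the query for the true edge needs checking. Gaussian conditioning gives

$$
\mathbb E\bigl[X^2_T-X^2_s\bigm|W^1_{[0,s]},X^2_{[0,s]}\bigr]
=\frac{h}{1+s}X^2_s+h\Bigl(W^1_s-\frac1{1+s}\int_0^sW^1_u\,\mathrm du\Bigr).
$$

By the Cameron–Martin theorem, the law of $(W^1_{[0,s]},X^2_{[0,s]})$ is equivalent to a product of Wiener measures. The last term is a nonconstant function of the first path, so it is not determined by the second. The query therefore reports dependence, as required.

**Example A.3 (Discovery without the global Markov property).** Let $\xi_1,\xi_2$ be jointly Gaussian standard normal variables with correlation $1/2$, independent of $W$. Let $X^1\equiv\xi_1$, $X^2\equiv\xi_2$, and $\mathrm dX^3_t=X^2_t\,\mathrm dt+\mathrm dW^3_t$ with $X^3_0=0$. The only edge is $2\to3$.

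Given $X^3_{[0,s]}$, the covariance of $\xi_2$ and $X^3_T-X^3_s$ is $h/(1+s)$. Given $\xi_1$ as well, it is $h/(4/3+s)$. Hence (F1) holds, (F2) is vacuous, and Algorithm 1 returns $\mathcal G$ by Theorem 3.3.

On the other hand, node $1$ is isolated, while the covariance of $\xi_1$ and $X^3_T-X^3_s$ given $X^3_{[0,s]}$ is $h/(2+2s)\ne0$. The global Markov property for the lifted graph therefore fails.
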